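# Causal Compressed Sensing and the Price of Decoding on Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study compressed sensing of an infinite stream when each sample depends only on the past and no window length is fixed in advance. A time is called *light* if every window ending at that time has at most a fraction $p$ of non-zero entries. We show that a) one causal sampler of rate $O(p\log(1/p))$ lets Basis Pursuit recover the entire past at every light time, and b) no causal linear sampler of any rate below one can do so with bounded, or even subpolynomial, amplification of noise. For every fixed rate and small $p$, the optimal amplification over a horizon $T$ is $T^{\Theta(p/\log(1/p))}$, up to logarithmic factors. Thus the sampling rate of compressed sensing carries over to this setting, whereas the restricted isometry property does not.

## I. Introduction

Compressed sensing (CS) makes two promises. A vector with a fraction $p$ of non-zero entries can be recovered from $O(p\log(1/p))$ linear samples per entry, and the reconstruction error exceeds the noise by a factor independent of the dimension [2], [3]. Both rely on samples that mix the whole vector, which is impossible while the data are still arriving.

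Freris, Öçal and Vetterli [1] proposed Recursive Compressed Sensing (RCS) for data streams. RCS samples overlapping windows of a fixed length and combines their estimates to control the error. Its design fixes a sparsity level per window, so a stream that is sparse only on average incurs a model-mismatch error. A longer window absorbs larger bursts, but delays the final estimates.

We ask whether the window can be dispensed with. A single sampler should serve all window lengths at once, and the stream should be recovered whenever the samples have caught up with its non-zero entries. We determine how much of CS survives this requirement. Our results are the following.

1. **The sampling rate survives.** At rate $O(\epsilon^{-1}p\log(1/p))$, one causal sampler and a convex program recover the whole past at every light time $t$. Model mismatch costs a constant factor, and noise is amplified by $O_\epsilon(t^{\epsilon})$ (Theorem III.3).
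2. **Stability does not.** Every causal linear sampler of rate below one amplifies noise by at least $\frac12T^{cp/\log(1/p)}$ at some time up to $T$, where $c>0$ depends only on the rate (Theorem V.2). This is the main theorem. It holds for every decoder, even one that knows the support.
3. **The exponent is optimal.** A second sampler attains the exponent $O(p/\log(1/p))$ at every fixed rate (Theorem V.1).

Earlier work on streams [1], [4], [5] uses a fixed window or active interval, and the literature surveyed in [6] samples successive sparse vectors separately. Closest to our work is that of Schulman and Srivastava [9], who construct real-valued analogues of tree codes [7]. Their encoders expand the signal in order to correct errors. They lose a factor $t^\delta$ relative to block codes, and a loss of order $\sqrt{\log t}$ is proved necessary. Their problem uses different norms, and its gap is not addressed here. We borrow their idea of an age-weighted $\ell_1$ decoder. Block codes on geometrically growing scales go back to Evans, Klugerman and Schulman [8]; we superpose the scales to keep the rate constant. Narayanan and Weidner [10] proposed a different online restricted isometry property, aimed at inverse-polylogarithmic density. We know of no earlier polynomial lower bound for causal sampling.

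Section II contains definitions and standard tools. Section III presents the sampler and its decoder, and Section IV applies them to the models of [1]. Section V determines the optimal noise amplification.

## II. Background

### A. Notation

The stream is cut into *frames* $x^{(0)},x^{(1)},\ldots\in\mathbb R^\tau$, and $m$ samples are taken per frame. At *time* $t$, frames $0,\dots,t-1$ have been seen, and frame $u$ has *age* $t-u$. Intervals consist of frames, and subscripts denote restriction to a set of frames or entries. The sparsity budget per frame is $\kappa\in[1,\tau]$. The density is $p:=\kappa/\tau$ and the rate is $\eta:=m/\tau$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and
$$\|h\|_{(k)}:=\|h\|+\|h\|_1/\sqrt k .$$
Logarithms are natural. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

### B. Definitions and Properties

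**Definition 1 (Causal sampler).** A matrix is *causal* if the samples of frame $u$ depend only on frames $0,\dots,u$. A *sampler* is an infinite causal matrix $A$ with $m$ rows per frame and columns of norm at most one. Its leading $mt\times\tau t$ block is $A_t$, and $A_{t,S}$ consists of the columns of $A_t$ in $S$. At time $t$ we observe $y=A_tx+w$.

**Definition 2 (Light set).** A set of entries in frames $[0,t)$ is *$\kappa$-light at $t$*, or simply *light*, if for every $d\ge1$ at most $\kappa d$ of its elements have age at most $d$. A vector is light if its support is.

A set that is light at $t$ remains light later. A stream is light at $t$ exactly when the queue
$$q_0=0,\qquad q_{u+1}=\max\{q_u+\|x^{(u)}\|_0-\kappa,\,0\}$$
is empty at $t$. A condition of this form is necessary: the last $d$ frames affect only $md$ samples, so no sampler is injective on a support that is not $m$-light.

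**Definition 3 (Noise gain).**
$$K(t)=K_\kappa(t):=\sup\{\|h\|/\|A_th\|:\ h\neq0\text{ is light at }t\}.$$

Suppose $\|w\|\le\sigma$. Any light estimate that fits the samples of a light stream to within $\sigma$ has error at most $2K_{2\kappa}(t)\sigma$. Conversely, if $\|A_th\|\le\sigma$, then both $h$ and $-h$ can produce $y=0$. Hence every decoder has worst-case error at least $K_\kappa(t)\sigma$, even if it knows the support.

Without causality, a normalized Gaussian $mt\times\tau t$ matrix has gain at most $C$ once $m\ge C\kappa\log(e\tau/\kappa)$ [14].

### C. Gaussian Matrices and Determinants

Let $G\in\mathbb R^{M\times N}$, $\xi\in\mathbb R^M$ and $\zeta\in\mathbb R^N$ be standard Gaussian, and put $\omega(\mathcal T):=\mathbb E\sup_{h\in\mathcal T}\langle\zeta,h\rangle$. We use the following facts [12], [13], [15].

- **(G1)** A 1-Lipschitz function of $G$ exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.
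- **(G2)** With probability at least $1-2e^{-z^2/2}$, every unit vector $h$ satisfies $\sqrt M-\sqrt N-z\le\|Gh\|\le\sqrt M+\sqrt N+z$.
- **(G3)** (Chevet) If $\mathcal T$ lies in the unit ball, then $\mathbb E\sup_{\mathcal T}\|Gh\|\le C(\sqrt M+\omega(\mathcal T))$.
- **(G4)** (Gordon) If $\mathcal T$ lies on the unit sphere and $f\le\|\cdot\|$ is a seminorm, then $\mathbb E\inf_{\mathcal T}f(Gh)\ge\mathbb Ef(\xi)-\omega(\mathcal T)$.

If $\zeta$ is any centered Gaussian vector with coordinate variances at most one, and $1\le k\le N$, then
$$\mathbb E\sup_{\|h\|_{(k)}\le1}\langle\zeta,h\rangle\le C\sqrt{k\log(eN/k)}.\tag{1}$$
Indeed, the supremum is at most $z\sqrt k+\|(|\zeta|-z)_+\|$, and one takes $z=\sqrt{2\log(eN/k)}$.

We also use three standard facts about determinants.

- **(D1)** (Fischer) The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks.
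- **(D2)** For positive semidefinite $M_i$, the function $\mathcal X\mapsto\log\det(I+\sum_{i\in\mathcal X}M_i)$ is increasing and submodular, hence subadditive.
- **(D3)** If $W$ is square and $\|W\|\le1$, then $\det(Y^\top W^\top WY)\ge(\det W)^2\det(Y^\top Y)$. This follows from eigenvalue interlacing.

## III. Causal Compressed Sensing

### A. Multiscale Sampling

We describe a scheme with $2m$ samples per frame. Replacing $m$ by $\lfloor m/2\rfloor$ changes only constants.

Fix an integer $R\ge5$ and let $D_j:=R^j$. A *$j$-block* is an interval $[kD_j,(k+1)D_j)$. For $j\ge0$, draw independent matrices $G_j\in\mathbb R^{mD_j\times\tau D_j}$ with i.i.d. $\mathcal N(0,1/(mD_j))$ entries. Extend the stream by zero to negative frames. *Level $j$* is the causal operator $L_j$ given by
$$(L_jx)_{I+2D_j}:=G_jx_I\qquad\text{for every $j$-block }I .$$
As in RCS, $G_jx_I$ can be accumulated by one rank-$\tau$ update per frame.

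Given weights $c_j>0$, the matrix $\tilde A$ takes two groups of samples in frame $u$: the *direct* samples $G_0x^{(u)}$, and the *superposed* samples $\sum_jc_j(L_jx)^{(u)}$. We normalize $\tilde A$ later.

Fix a time $t$ and put $\theta_j:=(\lfloor t/D_j\rfloor-4)D_j$. Partition $[0,t)$ into the *zones*
$$U_{-1}:=[t-4,t),\qquad U_j:=[\theta_{j+1},\theta_j)\quad(j\ge0),$$
with negative frames discarded. For $j\ge0$, the zone $U_j$ is a union of at most $5R$ $j$-blocks and is empty unless $D_j\le t$. Its ages lie in $(4D_j,5D_{j+1})$, and it contains all frames with ages in $[5D_j,4D_{j+1}]$. Level $j$ writes it to the frames $O_j:=U_j+2D_j$.

Since level $i$ has lags in $(D_i,3D_i)$, we obtain three properties.

- **(P1)** The ages in $O_j$ lie in $(2D_j,5D_{j+1})$. Hence each frame belongs to at most two of the sets $O_j$.
- **(P2)** Let $I\subset U_j$ be a $j$-block, let $J:=I+2D_j$, and let $E_J$ be the $4D_{j+1}$ frames ending with $J$. Then
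$$\Big(\sum_{i\le j+1}c_iL_ih\Big)_J=c_jG_jh_I+B_Jh_{E_J},$$
where $B_J$ is one of $R$ matrices, all independent of $G_j$. The non-negative frames of $E_J$ have ages below $9D_{j+1}$ and lie in $U_{j-1}\cup U_j\cup U_{j+1}$.
- **(P3)** For $i\ge2$, the last $5D_{i-1}$ frames of $L_ih$ come from at most two $i$-blocks, each contained in $U_{i-1}$ or in the negative frames.

### B. Interference Between Levels

Level $j$ shares its samples with all other levels. The first lemma handles the levels above $j+1$, and the second will handle the rest. For a vector $h$ on $[0,t)$, write
$$z:=\sum_ic_iL_ih,\qquad z^{[j]}:=\sum_{i\le j+1}c_iL_ih .$$

**Lemma III.1 (Distant levels).** *Let $\gamma>0$ and $n_j\ge0$. Suppose that for every $i\ge2$, every $i$-block $I\subset U_{i-1}$ and every interval $E$ of $d$ output frames,*
$$\|(G_ih_I)_E\|\le C\big(\sqrt{d/D_i}+\sqrt\gamma\big)\,n_{i-1}.\tag{2}$$
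*Then for every $\alpha>0$,*
$$\sum_{j\ge0}D_j^\alpha\|z^{[j]}_{O_j}\|\le\sum_{j\ge0}D_j^\alpha\|z_{O_j}\|+C\Big(\frac1{\sqrt R}+\sqrt{\frac{\gamma}{\alpha\log R}}\Big)\sum_{j\ge1}D_j^\alpha c_{j+1}n_j .$$

*Proof.* Fix $i\ge2$ and put $\phi_j:=\|(L_ih)_{O_j}\|$ for $j\le i-2$. By (P3) and (2), the norm of $L_ih$ on the last $5D_{j+1}$ frames is at most $C(\sqrt{D_{j+1}/D_i}+\sqrt\gamma)n_{i-1}$.

The indices with $D_{j+1}>\gamma D_i$ therefore contribute at most $CR^{-1/2}D_{i-1}^\alpha n_{i-1}$ to $\sum_jD_j^\alpha\phi_j$. Applying the same bound to the largest remaining index, and using (P1), gives $\sum\phi_j^2\le C\gamma n_{i-1}^2$ over the remaining indices. Their contribution is bounded by Cauchy–Schwarz, since
$$\sum_{j\le i-2}D_j^{2\alpha}\le \frac{D_{i-1}^{2\alpha}}{2\alpha\log R}.$$
Multiply by $c_i$, sum over $i$, and use the triangle inequality. ∎

The next estimate is of the kind used in corrupted sensing [16].

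**Lemma III.2 (Nearby levels).** *Let $G$ have $M\ge C$ rows and i.i.d. $\mathcal N(0,1/M)$ entries. Let $B$ be a fixed matrix with columns of norm at most $b>0$. Suppose both have at most $N$ columns, and put $\delta^2:=k\log(eN/k)/M$, where $1\le k\le N$. With probability at least $1-e^{-M/128}$, all $h,g$ satisfy*
$$\|h\|\le4\|Gh+Bg\|+C\delta\big(\|h\|_{(k)}+b\|g\|_{(k)}\big).$$

*Proof.* Rescale so that $b=1$. The function
$$f(y):=\min_g\{\|y+Bg\|+C'\delta\|g\|_{(k)}\}$$
is a seminorm bounded by $\|\cdot\|$. Let $\xi\sim\mathcal N(0,I/M)$. By (1) and Markov's inequality, if $C'$ is large, then with probability at least $2/3$ we have both $\|\xi\|\ge3/4$ and $|\langle\xi,Bg\rangle|\le\frac34C'\delta\|g\|_{(k)}$ for all $g$. Projecting onto $\xi$ shows that $f(\xi)\ge3/4$ on this event. Thus $\mathbb Ef(\xi)\ge1/2$.

Let $\mathcal T$ be the set of unit vectors with $\|h\|_{(k)}\le c/\delta$. By (1), $\omega(\mathcal T)\le\sqrt M/8$ for small $c$. By (G4) and (G1), $f(Gh)\ge1/4$ on $\mathcal T$ with the stated probability. This proves the claim on $\mathcal T$. All other unit vectors satisfy $1\le(\delta/c)\|h\|_{(k)}$. ∎

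### C. Estimation by Basis Pursuit

With $D_{-1}:=1/R$, define for $0<\beta\le1/2$
$$\|h\|_{t,\beta}:=\sum_{j\ge-1}D_j^\beta\,\frac{\|h_{U_j}\|_1}{\sqrt{\kappa D_{j+1}}}.$$
In this subsection $R$ is an absolute constant, so an entry of age $d$ has weight of order $d^{\beta-1/2}/\sqrt\kappa$. For $\beta=1/2$ the norm is a multiple of $\|h\|_1$.

**Theorem III.3 (Recovery at every light time).** *Let $0<\epsilon\le1/4$ and $m\ge C\epsilon^{-1}\kappa\log(e\tau/\kappa)$. There is a sampler with the following properties, for all $t$, all $x\in\mathbb R^{\tau t}$ and all $S$ light at $t$.*

1. *Every minimizer $\hat x$ of $\|\cdot\|_1$ subject to $A_t\hat x=A_tx$ satisfies*
$$\|\hat x-x\|_1\le4\|x_{S^c}\|_1.$$
2. *If $\|y-A_tx\|\le\sigma$, every minimizer $\hat x$ of $\|\cdot\|_{t,2\epsilon}$ subject to $\|y-A_t\hat x\|\le\sigma$ satisfies*
$$\|\hat x-x\|\le C\|x_{S^c}\|_{t,2\epsilon}+C\epsilon^{-3/2}t^{3\epsilon}\sigma .$$

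*Proof.* Take $c_j:=D_j^\epsilon$ and $\gamma:=\kappa\log(e\tau/\kappa)/m$. We first choose $R$ large, and then the constant in the assumption on $m$. Constants $C_R$ may depend on $R$. Note that $\gamma m\ge\log(e\tau)$.

*The random matrices.* The following three events hold together with probability at least $1/2$.

First, all columns of all $G_j$ have norm at most 2. This fails with probability at most $\sum_j\tau D_je^{-mD_j/2}$. Different levels have disjoint lags, so on this event the columns of $B_J/c_j$ have norm at most $C_R/\sqrt\epsilon$.

Second, the conclusion of Lemma III.2 holds, with $k=\kappa D_{j+1}$, for each pair $(G_j,B_J/c_j)$ obeying this column bound. It also holds for $(G_0,0)$ with $k=\kappa$. In all cases $\delta\le C_R\sqrt\gamma$. The failure probability is at most $(R+1)\sum_je^{-mD_j/128}$.

Third, for all $i$, all $g$ and all intervals $E$ of $d$ output frames,
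$$\|(G_ig)_E\|\le C\big(\sqrt{d/D_i}+\sqrt\gamma\big)\|g\|_{(\kappa D_i)}.$$
By (G3), (1) and (G1), this fails with probability at most $\sum_iD_i^2e^{-10\gamma mD_i}$ for a suitable absolute $C$.

*A weighted null space inequality.* Fix $t$, $h$ and $\beta\in[2\epsilon,1/2]$. Put
$$\alpha:=\beta-\epsilon,\qquad a_j:=\|h_{U_j}\|,\qquad n_j:=\|h_{U_j}\|_{(\kappa D_{j+1})}.$$
Combine the second event over the blocks of $U_j$ by Minkowski's inequality. By (P2),
$$c_ja_j\le4\|z^{[j]}_{O_j}\|+C_R\sqrt{\gamma/\epsilon}\;c_j(n_{j-1}+n_j+n_{j+1})\qquad(j\ge0).$$
The direct samples give $a_{-1}\le4\|\tilde A_th\|+C\sqrt\gamma\,n_{-1}$. Multiply the former by $D_j^\alpha$ and the latter by $D_{-1}^\beta$, and add. The third event gives (2), so Lemma III.1 yields
$$\sum_jD_j^\beta a_j\le4Y+\big(CR^{-1/4}+C_R\sqrt{\gamma/\epsilon}\big)\sum_jD_j^\beta n_j,$$
where
$$Y:=\Big(1+\sum_{j\ge0:\,D_j\le t}D_j^\alpha\Big)\|\tilde A_th\| .$$
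Our choice of constants makes the coefficient of $\sum_jD_j^\beta n_j$ at most $1/10$. Since $\sum D_j^\beta n_j=\sum D_j^\beta a_j+\|h\|_{t,\beta}$, we get
$$\sum_jD_j^\beta a_j\le5Y+\tfrac19\|h\|_{t,\beta}.\tag{3}$$
A light set $S$ has at most $5\kappa D_{j+1}$ elements in $U_j$. By Cauchy–Schwarz and (3),
$$\|h_S\|_{t,\beta}\le\sqrt5\sum_jD_j^\beta a_j\le12Y+\tfrac14\|h\|_{t,\beta}.$$

*Recovery.* Obtain $A$ by multiplying the samples of frame $u$ in $\tilde A$ by $c\sqrt\epsilon\,(u+1)^{-2\epsilon}$. Level $j$ writes only to frames $u\ge2D_j$, so the squared column norms are at most $4c^2\epsilon(1+\sum_{j\ge0}D_j^{-2\epsilon})\le1$.

We finish by the usual null space argument [14]. For $h:=\hat x-x$, minimality gives $\|h\|_{t,\beta}\le2\|h_S\|_{t,\beta}+2\|x_{S^c}\|_{t,\beta}$. Hence
$$\|h\|_{t,\beta}\le48Y+4\|x_{S^c}\|_{t,\beta}.$$
Part 1 is the case $\beta=1/2$, $Y=0$. For part 2 take $\beta=2\epsilon$. Then $Y\le C\epsilon^{-1}t^\epsilon\|\tilde A_th\|\le C\epsilon^{-3/2}t^{3\epsilon}\sigma$, and (3) bounds $\|h\|\le\sum_ja_j$. ∎

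## IV. Extensions

### A. Streams That Are Sparse on Average

If the upper average number of non-zero entries per frame is below $\kappa$, the queue empties infinitely often. Every entry is then recovered exactly at some finite time, however large the bursts. In the random model of [1], the decoder can also recognize the light times, by a stopping rule similar to that of [11].

**Corollary IV.1 (No model mismatch).** *Let the entries be i.i.d., non-zero with probability $q\le1/4$, and let the non-zero values have a density. From noiseless samples at rate $O(q\log(1/q))$, almost surely every entry is recovered exactly, at a time known to the decoder. With $\tau=\lfloor1/q\rfloor$, the delay exceeds $d$ frames with probability at most $2e^{-d}$.*

*Proof.* Use Theorem III.3 with $\kappa=4$ and $\epsilon=1/4$. Accept the Basis Pursuit solution whenever it is 3-light. This recovers $x$ at each of its 3-light times.

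Suppose $S$ is 3-light at $t$ and misses a non-zero entry $x_i$ before $t$. Then $S\cup\{i\}$ is 4-light, so its columns are independent. Hence, given the other entries, $A_tx$ lies in the range of $A_{t,S}$ for at most one value of $x_i$. There are countably many pairs $(t,S)$, so almost surely every accepted solution is correct.

If no time in $(u,u+d]$ is 3-light, then for some $k\ge d$ the $k$ frames before $u+d$ contain more than $3k$ non-zero entries. Chernoff's inequality bounds the probability by $\sum_{k\ge d}e^{(e-1)k-3k}\le2e^{-d}$. ∎

### B. Sliding Windows

If only the last $N$ frames are wanted, run two copies of the sampler, each restarted every $2N$ frames and staggered by $N$. At any time, one copy covers these frames and has run for at most $2N$ frames. Theorem III.3 then gives noise amplification $O_\epsilon(N^{3\epsilon})$ at every light time, and older noise has no effect. Theorem V.2 with $T=N$ shows that a power of the window length is unavoidable.

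## V. Analysis

### A. An Upper Bound on the Noise Gain

A smaller exponent is obtained by spacing the levels more widely and giving up convex decoding.

**Theorem V.1 (Achievable noise gain).** *Let $m\le\tau$ and $\gamma:=\kappa\log(e\tau/m)/m\le c$. There is a sampler with $\|A\|\le1$ such that, for all $t$,*
$$K(t)\le C\eta^{-1}\log^3(et)\;t^{C\gamma/\log(1/\gamma)}.$$

*Proof.* Put $s:=\lfloor c'm/\log(e\tau/m)\rfloor$, $R:=\lfloor c''/\gamma\rfloor$ and $c_j:=(j+1)^{-2}$. Choose $c'$, then $c''$, and then the bound on $\gamma$ sufficiently small. In particular, $s\ge4\kappa$, and $R\le m$ is large.

Call a set *clustered* if each frame contains either none or more than $s$ of its elements. With $\chi:=s/(e^2\tau)$ we have $\sum_{i>s}\binom\tau i\chi^i\le\sum_{i>s}e^{-i}\le1$. Thus the number of clustered sets of size at most $\kappa d$ within $d$ frames is at most
$$2^d\chi^{-\kappa d}\le e^{C\gamma md}.\tag{4}$$

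By (G2) and union bounds, the following hold together with positive probability.

(a) $\|G_0g\|\ge\|g\|/2$ for all $s$-sparse $g$, and $\|G_j\|\le3\eta^{-1/2}$ for all $j$. Hence $\|\tilde A\|\le C\eta^{-1/2}$.

(b) In (P2), $\|c_jG_jh_I+B_Jh\|\ge c_j\|h_I\|/2$ whenever $h$ is supported on a clustered set $S$ in $E_J$ of size at most $9\kappa D_{j+1}$.

To verify (b), put $M:=mD_j$, so that $|S|\le9c''M$. Condition on $B_J$ and project orthogonally to its columns in $S$. What remains of $G_j$ on $S$ is Gaussian, with at least $M-|S|$ rows and at most $|S|$ columns. Its least singular value is below $1/2$ with probability at most $2e^{-M/32}$. By (4), the total failure probability is at most $2R\sum_je^{-mD_j/64}$.

(c) $\|(G_ig)_E\|\le C(\sqrt{d/D_i}+\sqrt\gamma)\|g\|$ for all intervals $E$ of $d$ output frames and all $g$ with clustered support of size at most $5\kappa D_i$.

For (c), use deviation $C\sqrt{\gamma mD_i}$ in (G2). There are at most $D_i^2$ intervals, and (4) counts the supports.

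Now let $h$ be light at $t$ with clustered support. It vanishes on $U_{-1}$ because $4\kappa\le s$. Put $a_j:=\|h_{U_j}\|$. By (b), $c_ja_j\le2\|z^{[j]}_{O_j}\|$. By (c), inequality (2) holds with $n_j=a_j$. Take $\alpha:=C\gamma/\log R$ with $C$ large. Lemma III.1 gives
$$\tfrac12\sum_jD_j^\alpha c_ja_j\le\sum_jD_j^\alpha\|z_{O_j}\|+\tfrac14\sum_jD_j^\alpha c_ja_j .$$
Only indices $j\le\log t$ occur, so $\|h\|\le4\log^3(et)\,t^\alpha\|\tilde A_th\|$.

For a general light $h$, write $h=h'+h''$, where $h'$ consists of the frames with at most $s$ non-zero entries. The direct samples and (a) give $\|h'\|\le2\|\tilde A_th\|$. Therefore $\|\tilde A_th''\|\le C\eta^{-1/2}\|\tilde A_th\|$. Apply the preceding bound to $h''$, and set $A:=\tilde A/\|\tilde A\|$. ∎

### B. A Lower Bound for Every Sampler

**Theorem V.2 (Polynomial noise gain).** *Let $1\le\kappa\le m<\tau$. Every sampler satisfies, for every $T\ge1$,*
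$$\max_{t\le T}K(t)\ \ge\ \tfrac12\,T^{\,c_\eta(\kappa/m)/\log(em/\kappa)},$$
*where $c_\eta>0$ depends only on $\max\{\eta,1/2\}$.*

The idea is as follows. A long burst can be resolved only by samples taken long after it. Those samples are then contaminated by the estimation errors of old entries, and this contamination acts as extra noise on the next shorter scale. We measure the effect with determinants and show that it multiplies across scales.

The rest of this subsection proves the theorem. Its notation is independent of Section III.

#### 1) Eliminating old entries

For a causal matrix $A$ and a set $S$ of entries before $t$ with $A_{t,S}$ injective, define
$$F(S,t):=\log\det(A_{t,S}^\top A_{t,S}),\qquad\lambda(S,t):=F(S,t+1)-F(S,t)\ge0,$$
with $F(\emptyset,t):=0$. The quantity $\lambda(S,t)$ measures the contamination of frame $t$ by the errors on $S$. A superscript indicates the matrix when needed. The next lemma is the innovations representation of linear estimation [17].

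**Lemma V.3 (Causal whitening).** *Let $S$ lie before $t_0$, with $A_{t_0,S}$ injective. Let $A'$ be $A$ restricted to the rows and columns from frame $t_0$ on. There is a lower triangular matrix $W$, whose leading blocks have norm at most one, with the following properties.*

1. *Its diagonal block on frame $u$ has determinant $e^{-\lambda(S,u)/2}$.*
2. *The causal matrix $B:=WA'$ satisfies $F^B(X,t)=F^A(S\cup X,t)-F^A(S,t)$ for every $X$ in frames $[t_0,t)$ with $A_{t,S\cup X}$ injective.*

*Proof.* Let $P:=A_{t_0,S}$, and let $M_t$ consist of the rows of $A_{t,S}$ from $t_0$ on. Put
$$\Sigma_t:=I+M_t(P^\top P)^{-1}M_t^\top .$$
The inverse Cholesky factors $W_t$ of the $\Sigma_t$ are nested, and $\|W_t\|\le1$ because $\Sigma_t\succeq I$. Part 1 follows from $\log\det\Sigma_t=F(S,t)-F(S,t_0)$. Moreover,
$$\min_g\big(\|Pg\|^2+\|M_tg+z\|^2\big)=z^\top\Sigma_t^{-1}z=\|W_tz\|^2 .$$
So the Gram matrix of $B_{t,X}$ is the Schur complement of the $S$-block in the Gram matrix of $A_{t,S\cup X}$. This gives part 2. ∎

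#### 2) Scales and the potential

Let $K:=\max_{t\le T}K(t)\ge1$, which we may assume finite. By deleting columns we may assume $\tau\le2m$, so that $\eta\ge1/2$.

Modify the sampler after the horizon: let frame $T$ output all entries of frames $0,\dots,T$, and let each later frame output its own entries. The squared column norms are now at most 2. For every $t$ and every $S$ light at $t$, the Gram matrix of $A_{t,S}$ is at least $K^{-2}I$.

Set
$$\rho:=\frac{1+\eta}2,\quad a:=e^{3/(1-\rho)},\quad\Gamma:=\Big\lceil\frac\tau\kappa\Big\rceil,\quad\Delta:=2\Big\lceil\frac4{1-\eta}\Big\rceil,\quad r:=\Gamma\Delta,$$
and let $b_\ell:=r^\ell$ and $D_\ell:=\Gamma b_\ell$. Then $r\ge32$ is even, $b_{\ell+1}=\Delta D_\ell$, and $\Gamma/\tau\le2/\kappa$.

An *$\ell$-burst* consists of all entries in an interval $[ib_\ell,(i+1)b_\ell)$. It has $\tau b_\ell\le\kappa D_\ell$ entries. If it lies in $[kD_\ell,(k+2)D_\ell)$ with $k$ odd, its *deadline* is $(k+4)D_\ell$. Definition 2 gives the following.

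**(L)** If $S$ is light at $t_0$ and a burst $Z$ starts at or after $t_0$, then $S\cup Z$ is light at the deadline of $Z$.

A *state of level $\ell$* is a pair $(S,t_0)$, where $t_0$ is a multiple of $D_\ell$ and $S$ is light at $t_0$. For $v\ge t_0$, let $Z$ be the $\ell$-burst containing frame $v$, with deadline $e_Z$, and put
$$\varphi_\ell(S,v):=\frac{F(S\cup Z,e_Z)-F(S,e_Z)}{\tau b_\ell}.$$
This is the normalized log-determinant of a Schur complement. By (L) and (D1),
$$-2\log K\le\varphi_\ell(S,v)\le\log2.\tag{5}$$

Let $V_\ell$ be independent of everything else, with law
$$\mu_\ell(u):=2^{-\lfloor u/D_\ell\rfloor-1}/D_\ell,\qquad u=0,1,\ldots$$
With $C_1:=30+3072(1+a)$, define the potential
$$\Psi_\ell(S,t_0):=\mathbb E\Big[\varphi_\ell(S,t_0+V_\ell)+\frac{C_1}\kappa\lambda(S,t_0+V_\ell)\Big].$$

**Lemma V.4 (Gain at one scale).** *Let $T\ge16$ and $D_{\ell+1}\le\sqrt T$. For every state $(S,t_0)$ of level $\ell+1$, there is a random state $(S^+,t_0^+)$ of level $\ell$ such that $t_0^++V_\ell$ has the law of $t_0+V_{\ell+1}$, and*
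$$\mathbb E\Psi_\ell(S^+,t_0^+)\ge\Psi_{\ell+1}(S,t_0)+1-3\varepsilon,\qquad\varepsilon:=\mathbb P(t_0+V_{\ell+1}\ge T/2).$$

*Proof.* Write $b,D$ for the parameters of level $\ell$ ("fine"), and $b',D'=rD$ for those of level $\ell+1$ ("coarse"). Eliminate $S$ by Lemma V.3, obtaining $B$, and measure time from $t_0$. Since $t_0$ is an even multiple of $D$, the rule for fine deadlines is unchanged. Until Step 6, $F$, $\lambda$ and $\varphi$ refer to $B$.

*Step 1: the new state.* For each odd $k\ge-1$, independently choose a uniformly random fine burst $Z_k$ in $[kD,(k+2)D)\cap[0,\infty)$. Put
$$X_k:=Z_{k-4}\cup Z_{k-8}\cup\cdots\quad(k\text{ odd}),\qquad X_k:=\emptyset\quad(k\text{ even}),$$
where bursts with index below $-1$ are omitted. By (L) and induction, $S\cup X_k$ is light at $kD$ for all $k\ge0$.

Let $\pi_k:=2^{-\lfloor k/r\rfloor-1}/r$ for $k\ge0$, and $\pi_{-1}:=0$. The numbers $\nu_k:=2\pi_k-\pi_{k-1}$, $k\ge0$, are non-negative and sum to one. They satisfy
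$$\sum_{k=0}^j\nu_k2^{-(j-k)-1}=\pi_j,\qquad\nu_k=\pi_k\quad(k\text{ odd}).$$
Draw $k^*$ independently with law $\nu$, and take the state $(S\cup X_{k^*},k^*D)$. By the first identity, $v:=k^*D+V_\ell$ has law $\mu_{\ell+1}$.

Define
$$\Lambda:=\mathbb E\lambda(X_{k^*},v),\qquad\Lambda_k:=F(X_k,(k+4)D)-F(X_k,kD),$$
with $\Lambda_{-1}:=0$. Since $\mu_\ell\ge1/(16D)$ on $[0,4D)$,
$$\sum_{k\text{ odd}}\pi_k\,\mathbb E\Lambda_k\le16D\Lambda.\tag{6}$$

*Step 2: the cost of adding $X_{k^*}$.* Let $v_0:=D\lfloor v/D\rfloor$. The fine burst containing $v$ affects no row before $v_0$, and its deadline is at most $v_0+4D$. Apply Lemma V.3 to $B$ and $X_{k^*}$. Then apply (D3) to the diagonal block of $W$ between $v_0$ and the deadline. This gives
$$\varphi_\ell(X_{k^*},v)\ge\varphi_\ell(\emptyset,v)-\frac1{\tau b}\sum_{u=v_0}^{v_0+4D-1}\lambda(X_{k^*},u).$$
Given the new state, frame $k^*D+u$ occurs in this sum with probability at most $(1+2+4+8)D\mu_\ell(u)$. Since $D/(\tau b)\le2/\kappa$,
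$$\mathbb E\varphi_\ell(X_{k^*},v)\ge\mathbb E\varphi_\ell(\emptyset,v)-30\Lambda/\kappa.\tag{7}$$

*Step 3: a coarse burst needs late samples.* For a fine burst $Z$, let $H_Z$ be the Gram matrix of $B_{e_Z,Z}$. Normalize the columns of $B$ in $Z$ and split their rows at the deadline:
$$B_{\cdot,Z}H_Z^{-1/2}=Q_Z+N_Z .$$
Here $Q_Z$ keeps the rows before $e_Z$ and has orthonormal columns, while $N_Z$ keeps the later rows.

Fix $g\ge0$ and let $I_g:=[gD',(g+1)D')$. Keep only the rows before $(g+5)D'$, which exceeds the deadlines of all fine and coarse bursts in $I_g$. For a family $\mathcal X$ of fine bursts put
$$f(\mathcal X):=\log\det\Big(I+a\sum_{Z\in\mathcal X}N_ZN_Z^\top\Big).$$

Regard a coarse burst $Z'\subset I_g$ as a family of fine bursts. Let $n:=\tau b'$, $Q:=[Q_Z]_{Z\subset Z'}$ and $N:=[N_Z]_{Z\subset Z'}$. Adding rows increases a Gram determinant, and
$$(Q+N)^\top(Q+N)\preceq\tfrac2a\,(I+aQ^\top Q+aN^\top N).$$
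Hence, by (D2),
$$F(Z',e_{Z'})-\sum_{Z\subset Z'}\log\det H_Z\le n\log\frac2a+\log\det(I+aQ^\top Q)+f(Z').$$

Suppose $Z'$ starts before the original time $T/2$. The non-zero rows of $Q$ then lie in $b'+4D$ frames, all before the original time $T$. Therefore
$$\operatorname{rank}Q\le m(b'+4D)=\eta(1+4/\Delta)n\le\rho n .$$
This is where $\eta<1$ is used. Since $\operatorname{tr}Q^\top Q=n$, concavity gives
$$\log\det(I+aQ^\top Q)\le\rho n\log(1+a/\rho)\le\rho n\log(3a).$$
So $n\log(2/a)+\log\det(I+aQ^\top Q)\le n(\log6-3)\le-n$. For any other $Z'$, the trivial rank bound shows that this sum is at most $n\log4\le2n$.

Conditionally on $v\in I_g$, the frame $v$ is uniform on $I_g$. Let $\varepsilon_g$ be the conditional probability that its original index is at least $T/2$. Averaging gives
$$\mathbb E\big[\varphi_{\ell+1}(\emptyset,v)-\varphi_\ell(\emptyset,v)\,\big|\,v\in I_g\big]\le-1+3\varepsilon_g+\frac1{\tau D'}\sum_{Z'\subset I_g}f(Z').\tag{8}$$

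*Step 4: from coarse bursts to the random fine bursts.* The argument here resembles the analysis of uniform sampling in [18]. Let
$$\mathcal X:=\{Z_k:k<(g+5)r\},\qquad f(Z\mid\mathcal X):=f(\mathcal X\cup\{Z\})-f(\mathcal X).$$
There are $\Gamma$ coarse bursts in $I_g$. By monotonicity and submodularity,
$$\sum_{Z'\subset I_g}f(Z')\le\Gamma f(\mathcal X)+\sum_{\text{fine }Z\subset I_g}f(Z\mid\mathcal X).$$
Each fine $Z\subset I_g$ is one of the at most $2\Gamma$ equally likely values of some $Z_k\in\mathcal X$. For these values, $f(Z\mid\mathcal X)\le f(Z\mid\{Z_i\}_{i<k})$. By independence, their total expected contribution is at most $2\Gamma\,\mathbb Ef(Z_k\mid\{Z_i\}_{i<k})$. These increments sum to $f(\mathcal X)$, so
$$\frac1{\tau D'}\sum_{Z'\subset I_g}f(Z')\le\frac{3\Gamma}{\tau D'}\mathbb Ef(\mathcal X)\le\frac6{\kappa D'}\mathbb Ef(\mathcal X).\tag{9}$$

*Step 5: late samples are contaminated.* We claim that
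$$f(\mathcal X)\le(1+a)\sum_{k\text{ odd},\ k<(g+5)r}\Lambda_k.\tag{10}$$
By subadditivity, it suffices to treat each odd residue class of $k$ modulo 4 separately.

Fix a class and divide the rows into the disjoint cells $[kD,(k+4)D)\cap[0,\infty)$. Restore the rows up to the end of the last cell, which can only increase $f$. Now let $Q:=[Q_{Z_k}]$, $N:=[N_{Z_k}]$ and $Y:=Q+N$, with $k$ ranging over the class. Rows before the first cell vanish and are dropped. Each $Q_{Z_k}$ is supported in its own cell, so $Q^\top Q=I$.

In the columns $X_k$ of $Y$, let $P_k$ denote the rows before cell $k$, and $M_k$ the rows in cell $k$. The matrix $P_k$ is injective because $S\cup X_k$ is light at $kD$. Let $\Pi$ be the strictly block lower triangular matrix whose row block $k$ is
$$\Pi_k:=M_k(P_k^\top P_k)^{-1}P_k^\top,$$
padded with zeros, with $\Pi_k:=0$ if $X_k$ is empty. Thus $\Pi_k$ is the least-squares predictor of cell $k$ from the past. The normalizations $H_Z$ cancel in ratios of Gram determinants, so
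$$\log\det(I+\Pi_k\Pi_k^\top)=\Lambda_k .$$

Before cell $k$, the matrix $Y$ vanishes outside the columns $X_k$. In cell $k$, the matrix $N$ equals $M_k$ on these columns and vanishes elsewhere. Hence $\Pi Y=N$, that is,
$$(I-\Pi)N=\Pi Q .$$
Since $\det(I-\Pi)=1$ and $QQ^\top\preceq I$, fact (D1) gives
$$\begin{aligned}\det(I+aNN^\top)&=\det\big((I-\Pi)(I-\Pi)^\top+a\Pi QQ^\top\Pi^\top\big)\\&\le\prod_k\det\big(I+(1+a)\Pi_k\Pi_k^\top\big)\le\prod_ke^{(1+a)\Lambda_k}.\end{aligned}$$
The last step uses $1+(1+a)z\le(1+z)^{1+a}$ for $z\ge0$. This proves (10).

*Step 6: summation.* Insert (9) and (10) into (8), and average over $g$ with the weights $\mathbb P(v\in I_g)=2^{-g-1}$. A given $k$ occurs only for $g\ge\lfloor k/r\rfloor-4$, and these $g$ have total weight at most $32r\pi_k$. By (6),
$$\mathbb E\varphi_{\ell+1}(\emptyset,v)\le\mathbb E\varphi_\ell(\emptyset,v)-1+3\varepsilon+3072(1+a)\Lambda/\kappa .$$
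Together with (7), this yields
$$\mathbb E\varphi_\ell(X_{k^*},v)+C_1\Lambda/\kappa\ge\mathbb E\varphi_{\ell+1}(\emptyset,v)+1-3\varepsilon .$$
By Lemma V.3,
$$\varphi^A(S\cup X,v)=\varphi^B(X,v),\qquad\lambda^A(S\cup X,v)=\lambda^A(S,v)+\lambda^B(X,v).$$
Adding $(C_1/\kappa)\,\mathbb E\lambda^A(S,v)$ to both sides proves the lemma. ∎

#### 3) Proof of Theorem V.2

We show that
$$K\ge\tfrac12\,T^{\kappa/(32C_1m\log r)}.\tag{11}$$
This suffices, because $C_1$ and $\Delta$ depend only on $\eta$, and $\Gamma\le4m/\kappa$.

If $T<r^4$, then (11) follows from $K\ge1$. Otherwise let $L$ be the largest integer with $D_L\le\sqrt T$, so that $L\ge\frac{\log T}{2\log r}-2$.

Start from the state $(\emptyset,0)$ of level $L$ and apply Lemma V.4 $L$ times. At every level, the unconditional law of $t_0+V_\ell$ is $\mu_L$, and $\mu_L([T/2,\infty))\le2^{-\lfloor\sqrt T/2\rfloor}\le1/6$. The expected potential therefore grows by at least $1/2$ at each step. Let $(S,t_0)$ be the final state and $v:=t_0+V_0$. By (5),
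$$\frac L2\le\log(2K^2)+\frac{C_1}\kappa\,\mathbb E\lambda(S,v).\tag{12}$$

It remains to bound the contamination. For $u<T$, let $\mathcal E_u$ be the squared Frobenius norm of the rows of frame $u$. Since $S$ is light at $v$,
$$\lambda(S,v)\le m\log(1+K^2\mathcal E_v/m)\qquad(v<T).$$
The law $\mu_L$ is non-increasing, and the original sampler is causal with columns of norm at most one. So each column in frame $u$ contributes at most $\mu_L(u)$ to $\sum_{v<T}\mu_L(v)\mathcal E_v$, and this sum is at most $\tau\le2m$. By Jensen's inequality, the frames $v<T$ contribute at most $m\log(3K^2)$ to $\mathbb E\lambda(S,v)$.

Next, $\lambda(S,T)\le\tau T\log(2K^2)$ and $\mu_L(T)\le2^{-\sqrt T}\le1/T$. Finally, $\lambda(S,v)=0$ for $v>T$. Altogether, $\mathbb E\lambda(S,v)\le3m\log(3K^2)$, and (12) gives
$$\log(3K^2)\ge\frac{\kappa L}{8C_1m}\ge\frac{\kappa\log T}{16C_1m\log r}-\frac1{4C_1}.$$
This implies (11). ∎

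### C. The Optimal Exponent

**Corollary V.5 (Optimal noise gain).** *Fix a rate $\eta\in(0,1)$. There are $c,C,p_0>0$, depending only on $\eta$, such that for all densities $p\le p_0$ and all $T$,*
$$\tfrac12\,T^{\,cp/\log(1/p)}\ \le\ \inf_A\,\max_{t\le T}K(t)\ \le\ C\log^3(eT)\,T^{\,Cp/\log(1/p)} .$$
*In particular, polylogarithmic noise gain over a horizon $T\to\infty$ is possible if and only if $p=O\big((\log\log T)^2/\log T\big)$.*

*Proof.* Substitute $\kappa/m=p/\eta$ in Theorems V.1 and V.2. For the last statement, solve $p\log T/\log(1/p)=O(\log\log T)$ for $p$. ∎

**Remark (White noise).** The lower bound does not require adversarial noise. With known support $S$ and white noise of variance $\sigma^2$, least squares has covariance $\sigma^2(A_{t,S}^\top A_{t,S})^{-1}$. For the worst light $S$, the largest eigenvalue of this matrix is $\sigma^2K(t)^2$. Support detection followed by least squares, as in [1], therefore cannot remove the effect.

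## VI. Conclusions and Future Work

A sparse stream can be sampled causally at the usual CS rate, with no window, and recovered by convex programming at every light time. The price is noise amplification by a power of time, and we have determined the order of its exponent at every fixed rate. The lower bound is a worst-case statement over supports and times, like the restricted isometry property itself.

Three questions remain open. First, as $\eta\to0$, the lower bound involves $p/\eta$ whereas the upper bound involves $(p/\eta)\log(e/\eta)$. Second, the convex decoder attains the exponent $O((p/\eta)\log(1/p))$, which exceeds the optimum by logarithmic factors. Third, our samplers are random and their cost per frame grows with time; explicit samplers with fast recursive decoders would be of practical interest.
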